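# Occupation lengths of a tilted elastic line in arbitrary columnar disorder: sharp bounds and all limit laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ground state of a single line in the one-way (O'Connell–Yor) model, with point disorder and $N$ columns of arbitrary strengths. Its localization transition is measured by the length $\ell_j$ spent on a column. We determine the mean and the mean absolute deviation of every $\ell_j$ up to universal constants, at any $N$, and we find all limit laws of a single $\ell_j$. On a dominant column the fluctuation is a sum of two independent terms, one from each side. A nonzero term has the law $f_{\rm KPZ}$, up to scale, exactly when each column on its side is negligible. On a column that is negligible compared with both sides, $\ell_j$ has a universal law, which we compute in closed form. For independent strengths whose density vanishes as $(a_e-a)^{2k+1/2}$, this describes the order parameter of the infinite-rank transition of Krajenbrink, Le Doussal and O'Connell. In the anomalous range $1/4<k<3/4$, the length on the best column fluctuates on the scale $N^{4/(4k+3)}$, both at the sample-dependent critical point and in the localized phase.

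## I. INTRODUCTION

### A. General motivation and overview

A vortex line forced across an array of columnar defects can spread over all of them, to profit from point impurities, or settle on the strongest one. Krajenbrink, Le Doussal and O'Connell [1] studied this competition for a line of length $x=\theta N$ which crosses $N$ columns without jumping backward. For column strengths with density $\rho(a)\sim A(a_e-a)^{2k+1/2}$ at the upper edge, they found a localization transition when $k>1/4$. It is an infinite-rank version of the Baik–Ben Arous–Péché (BBP) transition, and its order parameter is the fraction of the line carried by the best column.

They computed the occupation lengths to leading order. They obtained the fluctuations of these lengths when only the first column differs from the others: these are of order one in the delocalized phase, and of order $N^{2/3}$, with law $f_{\rm KPZ}$, in the localized phase. The case of many active columns was left open, as were the critical fluctuations for $1/4<k<3/4$.

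Related results come from three directions.

- The mean of $\ell_j/x$ is the mean squared $j$-th component of the top eigenvector of a deformed GUE matrix. Lee and Schnelli [2] estimated such components for deformed Wigner matrices away from the critical point. Their distribution at a finite-rank critical point is studied in [3]. As noted in [1], it differs from that of $\ell_j/x$.
- For inhomogeneous exponential last passage percolation, Emrah, Janjigian and Seppäläinen [4] described the limit shape and the trapping of infinite geodesics.
- In homogeneous models, the environment seen from a geodesic was identified by Martin, Sly and Zhang [5] and by Dauvergne, Sarkar and Virág [6]. The starting point behaves differently from the interior [7].

To our knowledge, none of these works gives sharp bounds or limit laws for the occupation lengths with general columns.

### B. Aim of the paper, model and observables

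Our aim is to describe the order parameter with no assumption on the columns. We treat one line at zero temperature. Section II contains the estimates at any $N$, Section III the limit laws, and Section IV the case of a smooth density. The Appendix evaluates an integral.

#### 1. Definition of the model

Let $B_1,\dots,B_N$ be independent two-sided standard Brownian motions, and put $f_j(u)=B_j(u)+a_ju$. Minus the ground state energy is
$$L=\max_{0=x_0\le x_1\le\dots\le x_N=x}\ \sum_{j=1}^N\,[f_j(x_j)-f_j(x_{j-1})].$$
The maximizer is almost surely unique. Its occupation lengths are $\ell_j=x_j-x_{j-1}$, and $\ell_J=\sum_{j\in J}\ell_j$ for a set $J$ of columns. Unless stated otherwise, probabilities are taken at fixed strengths $a_j$.

Let $z^*>\max a_j$ be the unique solution of $\sum_j(z^*-a_j)^{-2}=x$. Define
$$r_j=\frac1{z^*-a_j},\qquad D_J=\sum_{j\in J}r_j^2,\qquad \sigma_J=\Big(\sum_{j\in J}r_j^3\Big)^{1/3},\qquad \varsigma_J=\min(\sigma_J,\sigma_{J^c}).$$
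We write $\sigma=\sigma_{\{1,\dots,N\}}$ and $\varsigma_j=\varsigma_{\{j\}}$. Adding a constant to all $a_j$ does not move the line. By Brownian scaling, multiplying all $r_j$ by $v$ multiplies lengths by $v^2$.

#### 2. Results at any $N$

**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $N\ge2$, $x>0$, real $a_1,\dots,a_N$, columns $j$ and sets $J$,*
$$c\,r_j^2\le \mathbb E\ell_j\le C\,r_j^2,\tag{1}$$
$$c\,\varsigma_j^2\le \mathbb E|\ell_j-\mathbb E\ell_j|\le C\,\varsigma_j^2,\tag{2}$$
$$|\mathbb E\ell_J-D_J|\le C\varsigma_J^2,\qquad \mathbb E|\ell_J-D_J|\le C\sigma^{1/2}\varsigma_J^{3/2}.\tag{3}$$
*Along any sequence of systems, $\max_j\ell_j/x\to0$ in probability if and only if $\max_jr_j^2/x\to0$.*

In particular, the top eigenvector of every deformed GUE matrix satisfies $\mathbb E|\psi_1(j)|^2\asymp r_j^2/x$, with no logarithmic loss, in all phases.

#### 3. Limit laws

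A *parameter* is a pair $p=(T,\alpha)$ with $\alpha_1\ge\alpha_2\ge\dots\ge0$ and $T_0:=T-\sum\alpha_i^3\ge0$. We use coordinatewise convergence and add a point $p=\infty$, reached as $T\to\infty$. The resulting space is compact. We write $p=0$ if $T=0$. We call $p$ *finite* if $T_0=0$ and only finitely many $\alpha_i$ are nonzero.

Put $D_p=\sum\alpha_i^2$ if $T_0=0$, and $D_p=\infty$ otherwise. For $0<T<\infty$ let
$$\Pi_p(z)=e^{T_0z^3/3}\prod_i(1+\alpha_iz)\,e^{-\alpha_iz+\alpha_i^2z^2/2}.$$
The *profile* $\mathcal A_p(y)$, $y>-D_p$, is the top curve of the determinantal ensemble with kernel
$$-\mathbf 1_{y<y'}\,\mathsf p_{y'-y}(\xi'-\xi)+\int\frac{dw}{2\pi i}\int\frac{dz}{2\pi i}\,\frac{\Pi_p(z)\,e^{y'z^2/2-\xi'z}}{\Pi_p(w)\,e^{yw^2/2-\xi w}}\,\frac1{z-w}.\tag{4}$$
Here $\mathsf p_t$ is the centered Gaussian density of variance $t$. The contours run upward along the rays $\arg z=\pm\pi/3$ and $\arg w=\pm4\pi/5$. Existence is part of Lemma 6. We extend $\mathcal A_p$ by right continuity to $-D_p$, and by $-\infty$ to its left.

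For $p=(1,0)$ the profile is $\mathcal A_2(y/2)-y^2/4$, where $\mathcal A_2$ is the Airy$_2$ process. For $T_0>0$ and summable $\alpha$ it is, up to shifts, an Airy process with wanderers [8]. Finally, $\mathcal A_0$ equals $0$ at the origin and $-\infty$ elsewhere, and $\mathcal A_\infty$ is a two-sided Brownian motion.

Below, $B$ is a two-sided Brownian motion, and all processes in a formula are independent. Set
$$\omega_p=\operatorname{argmax}_y\,[\mathcal A_p(y)+B(y)].$$
Then $\omega_{(T,0)}=2T^{2/3}\omega$ in law, where $\omega$ has density $f_{\rm KPZ}$ [9].

Mark a column $j$, and let $J_\pm=\{i:\pm(i-j)>0\}$ be its two sides. Let $p_\pm(v)$ be the finite parameter with entries $r_i/v$, $i\in J_\pm$.

**Theorem 2.** *Consider any sequence of systems with a marked column.*

*(i) If $r_j/\varsigma_j\to\infty$ and $p_\pm(\varsigma_j)\to p_\pm$, then $(r_j^2-\ell_j)/\varsigma_j^2$ converges in law to the independent sum $\omega_{p_-}+\omega_{p_+}$. For $0<T<\infty$, $\omega_p$ is distributed as a multiple of $\omega$ if and only if $\alpha_1=0$.*

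*(ii) If $p_\pm(r_j)\to p_\pm$ and $(p_-,p_+)\ne(0,0),(\infty,\infty)$, then $\ell_j/r_j^2$ converges in law to $\ell(p_-,p_+):=t-s$, where $s\le t$ maximize*
$$\mathcal A_{p_-}(s)+B(t)-B(s)-(t-s)+\mathcal A_{p_+}(1-t).$$

*(iii) If $\sigma_{J_-}/r_j\to\infty$ and $\sigma_{J_+}/r_j\to\infty$, then $\ell_j/r_j^2$ converges in total variation to a variable $\ell_*$ with*
$$\mathbb P(\ell_*>u)=\Big(3-5u-\tfrac72u^2-\tfrac13u^3\Big)I_0+\sqrt u\,\Big(6+\tfrac{45}4u+\tfrac43u^2\Big)I_1-\Big(\tfrac{21}4u+u^2\Big)I_2.\tag{5}$$
*Here, with $\Phi$ the standard normal distribution function,*
$$I_0=\int_{\mathbb R}\Phi'(y+\sqrt u)\,\Phi(y)^2dy,\qquad I_1=\frac{e^{-u/4}}{2\sqrt\pi}\,\Phi\big(-\sqrt{u/6}\big),\qquad I_2=\frac{e^{-u/3}}{2\sqrt3\,\pi}.$$
*The mean of $\ell_*$ is $1$ and its variance is $\frac{243\sqrt3}{20\pi}-5\approx1.70$.*

*Every sequence has a subsequence of one of these three types, and none of the limits is a constant.*

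The three laws found in [1] are the cases with $p_-=0$: case (i) with $p_+=(1,0)$, case (ii) with $p_+=(T,0)$, and case (ii) with $p_+=\infty$. The last is the law of $\operatorname{argmax}_{t\ge0}[\sqrt2B(t)-t]$, with mean $1$ and variance $3$. It was expected in [1, Appendix F 3] to hold for every column of a homogeneous system. Part (iii) shows that interior columns follow a different law.

## II. SINGLE LINE, ARBITRARY COLUMNS: ESTIMATES AT ANY $N$

In this section $c,C$ denote universal constants.

### A. Connection to random matrices and queues

A *block* is a nonempty set of consecutive columns. Let $L(s,t)$ be the optimal weight of a line crossing it between heights $s$ and $t$. We use three known facts.

**(F1)** [10] The processes $t\mapsto L(0,t)$ and $t\mapsto L(-t,0)$ each have the law of the top eigenvalue $\lambda_1(t)$ of $W(t)+t\,\mathrm{diag}(a_i)$, where $W$ is a Hermitian Brownian motion. This law does not depend on the order of the columns.

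**(F2)** [10, 11] For distinct drifts, take Brownian motions with these drifts in decreasing order, conditioned never to meet. As their starting points tend to $0$, they converge in finite-dimensional law to the eigenvalue process $\lambda$. For all drifts, given everything else, $\lambda_1$ on a compact interval of $(0,\infty)$ is a Brownian bridge conditioned to stay above $\lambda_2$ (the Gibbs property). The process is determinantal, with kernel
$$-\mathbf 1_{t<t'}\,\mathsf p_{t'-t}(v'-v)+\oint\frac{dw}{2\pi i}\int\frac{dz}{2\pi i}\,\frac{e^{t'z^2/2-v'z}}{e^{tw^2/2-vw}}\,\frac1{z-w}\prod_i\frac{z-a_i}{w-a_i},$$
where $w$ encircles the $a_i$ and $z$ runs along a vertical line to the right.

**(F3)** (Burke's theorem [12].) Let $f$ be an independent two-sided Brownian motion with drift $w>a_1$. Put
$$X(t)=\sup_{s\le t}[f(s)+f_1(t)-f_1(s)],\qquad q=X-f,\qquad \tilde f=f_1-q.$$
Then $X$ and $\tilde f$ have the increments of independent Brownian motions with drifts $w$ and $a_1$. Moreover $q(t)$ is exponential with mean $1/(w-a_1)$, and
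$$q(t)=\sup_{v\ge t}Z(v)-Z(t),\qquad Z=\tilde f-X.\tag{6}$$
For a block and $w>\max a_i$, the process $X(t)=\sup_{s\le t}[f(s)+L(s,t)]$ has Brownian increments with drift $w$. The value $X(0)$ is a sum of independent exponentials with means $1/(w-a_i)$.

We also need three tools.

*Regularity.* Call a continuous process $Y$ *regular* if
$$\mathbb P\big(|Y(u)-Y(v)|>K|u-v|^{1/2}\big)\le Ce^{-cK^2}.$$
By chaining, $|u|^{-1/2}\sup_{|y|\le|u|}|Y(y)-Y(0)|$ has the same kind of tail. Summing over dyadic scales gives
$$\mathbb P\big(\exists\,|y|\ge M:\ Y(y)-Y(0)\ge\tfrac{|y|}4\big)\le Ce^{-cM},\qquad \mathbb E\sup_y\big[Y(y)-Y(0)-\tfrac{|y|}4\big]\le C.\tag{7}$$
The processes $Y-Y(0)$ also form a tight family in the space $\mathcal C$ of continuous functions that are $o(|y|)$ at infinity, with norm $\sup|Y(y)|/(1+|y|)$. Processes on a half-line are extended by a constant.

Let $m(t)=\mathbb E\lambda_1(t)$. Then $\lambda_1-m$ is regular, by an argument due to Wu [13]. The non-collision event in (F2) is convex, so the conditioned two-time density is the Gaussian one times a log-concave function. By the Brascamp–Lieb inequality [14], the centered absolute moments of an increment are then at most the Gaussian ones. These bounds pass to the limit in (F2), and to equal drifts by continuity.

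*Lifting the top curve.* Let $h\ge0$ be piecewise linear, with compact support in $(0,\infty)$. Adding $h$ to $\lambda_1$ preserves non-intersection. The Gibbs property and the Cameron–Martin formula therefore give, for $\Psi\ge0$,
$$\mathbb E\,\Psi(\lambda_1+h,\lambda_2,\dots)\le\mathbb E\Big[\Psi(\lambda)\,e^{\int h'd\lambda_1}\Big].\tag{8}$$
Taking $\Psi=1$ and a tent of vanishing height shows that $m$ is concave.

*Uniqueness.* Suppose a maximization problem with compact superlevel sets involves a Brownian motion $B$ only through a term $B(t)-B(s)$. Replace $B$ by $B+\epsilon h$, with $h$ Lipschitz and compactly supported. The maximum is convex in $\epsilon$. By Fubini it is almost surely differentiable at some fixed $\epsilon$, hence by Cameron–Martin at $\epsilon=0$. So $h(t)-h(s)$ is the same at all maximizers. Taking $h(u)=u$ on growing intervals shows that $t-s$ is almost surely unique. This applies to $\ell_j$, $\omega_p$ and $\ell(p_-,p_+)$.

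### B. The energy of a block

For $w>\max a_i$ define
$$G(w)=\sum_i\frac1{w-a_i},\qquad \sigma_w^3=\sum_i\frac1{(w-a_i)^3},\qquad \phi(t)=\inf_w\,[tw+G(w)].$$
For $t>0$ let $w(t)$ be the minimizer, and put $\sigma(t)=\sigma_{w(t)}$. The numbers $\alpha_i=1/(w(t)-a_i)$ form a finite parameter $p$ with $D_p=t$ and $T=\sigma(t)^3$. Differentiation gives $(\sigma(t)^2)'=\sum\alpha_i^4/\sigma(t)^4\in(0,1]$.

Subtract $w(t)$ from all drifts. The kernel in (F2) then becomes (4), after the contours are opened onto the rays, along which the Gaussian factors decay. So $\mathcal A_p(y)=\lambda_1(t+y)-\sum\alpha_i$. Likewise $\phi(t+y)-\sum\alpha_i=\varphi_p(y)$, where for any $p\ne\infty$ we set
$$\varphi_p(y)=\inf_{w>-1/\alpha_1}[yw+g_p(w)],\qquad g_p(w)=T_0w^2+\sum_i\frac{\alpha_i^3w^2}{1+\alpha_iw}.\tag{9}$$
The function $\varphi_p$ is concave, with maximum $\varphi_p(0)=0$. If $T=v^3>0$, then
$$\varphi_p(y)\le\frac v2-\frac{|y|}{2v}\quad(y\in\mathbb R),\qquad \varphi_p(y)\ge-\frac{y^2}{v^3}\quad(y\ge-v^2).\tag{10}$$
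For the first bound take $w=-\operatorname{sgn}(y)/(2v)$. For the second use $g_p(w)\ge v^3w^2/(1+vw_+)$.

**Proposition 4.** *For every block, $R=\lambda_1-\phi$ is regular, and $\mathbb E|R(t)|\le C\sigma(t)$.*

*Proof. Upper bound.* The argument is a variant of those in [15]. In (F3) we have $X(t)-X(0)\ge L(0,t)-X(0)$, and the two terms on the right are independent. Hence, for $\mu>0$ and $w>\max a_i$,
$$\mathbb Ee^{\mu\lambda_1(t)}\le e^{\mu wt+\mu^2t/2}\prod_i\Big(1+\frac\mu{w-a_i}\Big).\tag{11}$$
Take $w=w(t)$ and use $\log(1+u)\le u-u^2/2+u^3/3$. This gives $\mathbb Ee^{\mu R(t)}\le e^{\mu^3\sigma(t)^3/3}$. So $m\le\phi$ and $\mathbb ER(t)_+\le C\sigma(t)$.

*Lower bound.* Let $m^*(w)=\sup_{u\ge0}[m(u)-wu]$, so that $m^*\le G$. By (F1) and (F3),
$$G(w)=\mathbb E\sup_{u\ge0}[\lambda_1(u)+B(u)-wu].$$
Put $t_w=-G'(w)$. By (10),
$$m(u)-wu\le G(w)+\frac{\sigma_w}2-\frac{|u-t_w|}{2\sigma_w}.$$
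Average this with $m(u)-wu\le m^*(w)$. Then apply (7), rescaled and based at $t_w$, to the centered regular process $\lambda_1-m+B$. We obtain $G\le\frac12(G+m^*)+C\sigma_w$, that is,
$$G(w)-C_1\sigma_w\le m^*(w)\le G(w).$$

Normalize $w(t)=0$ and $\sigma(t)=1$, and let $F(w)=tw+m^*(w)-\phi(t)$. This function is convex, and $m(t)-\phi(t)=\inf F$ because $m$ is concave. For $w<\max a_i$ it is $+\infty$, since $m(u)\ge u\max a_i$. For $w>\max a_i$ it lies between $g_p(w)-C_1\sigma_w$ and $g_p(w)$.

Thus $F\ge-C_1$ on $[0,\infty)$, $F(0)\le0$ and $F(1)\le1$. Convexity gives $F(w)\ge-C_1-(1+C_1)|w|$ for $w<0$. Let $K=\sqrt{2C_1}$.

- If $\max a_i\ge-2K$, the last inequality bounds $\inf F$ from below.
- Otherwise $\sigma_{-K}\le2$ and $g_p(-K)\ge K^2$. Then $F(-K)\ge0\ge F(0)$, so only $w\ge-K$ matters, and the same inequality applies.

Hence $0\le\phi(t)-m(t)\le C\sigma(t)$, and the bound on $\mathbb E|R(t)|$ follows.

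*Increments.* It remains to show that $d=\phi-m$ satisfies $|d(t)-d(t')|\le C\sqrt{t-t'}$ for $t'<t$. Keep the normalization, so that $t\ge1$. If $t-t'\ge1/2$, use $0\le d\le C$ on $[0,t]$. Otherwise note that $\sigma(\cdot)^2\le2$ on $[t-1,t+1]$. By (10), both concave functions $\phi$ and $m$ stay within $C$ of $\phi(t)$ there. They are therefore $C$-Lipschitz on $[t-1/2,t]$. ∎

### C. Occupation lengths

**Proposition 5.** *Let $J=\{1,\dots,i\}$ with $1\le i<N$. Then*
$$\mathbb P(|x_i-D_J|>M\varsigma_J^2)\le Ce^{-cM},\qquad \mathbb P(x_i\ge D_J)\ge c.$$

*Proof.* Normalize $z^*=0$ and $\varsigma_J=1$. By (F1), $y=x_i-D_J$ maximizes $H(y)=\mathcal A_p(y)+\mathcal A_{p'}(-y)$, where $p$ and $p'$ list the $r_j$ in $J$ and $J^c$. Write $H(y)=\varphi_p(y)+\varphi_{p'}(-y)+Y(y)$, with $Y$ regular. At the maximizer, (10) gives $Y(y)-Y(0)\ge(|y|-1)/2$. The first bound follows from (7).

By (7) and (10), there is a universal $M$ such that $\max H-H(1/2)<M$ with probability at least $1/2$. Let $h$ be the tent of height $M$ on $[0,1]$. On that event the maximizer of $H+h$ lies in $[0,1]$. By (8) and Cauchy–Schwarz,
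$$\tfrac14\le\mathbb P(y\in[0,1])\;\mathbb Ee^{2\int h'd\mathcal A_p}\le C\,\mathbb P(y\in[0,1]).\qquad∎$$

*Proof of Theorem 1, except the lower bound in (2).* By uniqueness of the maximizer, $\mathbb E\ell_J=\sum_{j\in J}\partial_{a_j}\mathbb EL$. By (F1), this mean is unchanged when the columns of $J$ are moved to the front. In that order $\ell_J$ is a jump position. Proposition 5 now gives (1) and the first bound in (3).

If $\varsigma_j=r_j$, the upper bound in (2) follows from (1). Otherwise apply Proposition 5 to $x_{j-1}$ and $x_j$ in the original order. Their scales are at most $\sigma_{J_-}^2$ and $\sigma_{J_+}^2$, and both are at most $\varsigma_j^2$.

For the second bound in (3) we may assume $0<\sigma_J\le\sigma_{J^c}$. Let $L'$ be the optimal weight after the strengths in $J$ are lowered by $h=\sigma^{1/2}\sigma_J^{-3/2}$. Then $h\ell_J\ge L-L'$. Put $r_j'=r_j/(1+hr_j)$ on $J$ and $r'_j=r_j$ elsewhere. We have
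$$\sum r_j'\le\sum r_j-hD_J+h^2\sigma_J^3,\qquad x-\sum r_j'^2\le2h\sigma_J^3.$$
Formula (11) with $w=z^*$ and $\mu=1/\sigma$ then gives $\mathbb E(L'-\phi(x)+hD_J)_+\le C\sigma$. Also $\mathbb E|L-\phi(x)|\le C\sigma$. Hence $\mathbb E(D_J-\ell_J)_+\le C\sigma/h$. Together with the first bound in (3), this proves the second.

Finally, suppose $\max r_j^2=o(x)$. Then $\sigma^2\le(x\max r_j)^{2/3}=o(x)$. For fixed $\eta>0$, split the columns into $O(1/\eta)$ sets with $D_J\le\eta x$. Applying (3) to each set shows that $\max\ell_j/x\to0$ in probability. The converse follows from (1). ∎

## III. LIMIT LAWS BY A VARIATIONAL CALCULATION

Normalize $z^*=0$ and write $r=r_j$. Put $x_{j-1}=D_{J_-}+s$ and $x_j=D_{J_-}+t$. By (F1), $\ell_j=t-s$, where $s\le t$ maximize
$$\mathcal A_{p_-(1)}(s)+B(t)-B(s)-\frac{t-s}r+\mathcal A_{p_+(1)}(r^2-t).\tag{12}$$
This extends the variational formula of [1] to arbitrary columns.

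### A. Limits of the profiles

Let $p_n\to p$, with $p_n$ finite, and put $\varphi_\infty=0$. For $y_n\to y$ and $0\le\kappa<1$,
$$\limsup_n\varphi_{p_n}(y_n)\le\varphi_p(y),\qquad \liminf_n\varphi_{p_n}(\kappa y)\ge\varphi_p(y).\tag{13}$$
For $p=0$ and $p=\infty$ this follows from (10). Otherwise write
$$g_p(w)=Tw^2-w^3\sum_i\frac{\alpha_i^4}{1+\alpha_iw}.$$
This is continuous in $p$, because $\alpha_i\le(T/i)^{1/3}$, and the first inequality follows. The derivative $g_p'$ increases from $-\infty$ to $D_p$. So for $y>-D_p$ the infimum in (9) is attained at an interior point, and $\varphi_{p_n}\to\varphi_p$ locally uniformly on $(-D_p,\infty)$. The second inequality follows, since $\varphi_p(\kappa y)\ge\varphi_p(y)$.

Write $\mathcal A_{p_n}=\varphi_{p_n}+R_n$, with $R_n$ as in Proposition 4. If $p=\infty$, subtract $R_n(0)$. The sequence $R_n$ is then tight in $\mathcal C$.

**Lemma 6.** *(a) For every subsequential limit $R$, the process $\varphi_p+R$ has the law of $\mathcal A_p$.*

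*(b) Let $p\neq0$, let $V\subset(-D_p,\infty)$ be a compact interval, and let $\epsilon_n\to0$. The increments of $\mathcal A_{p_n}(\epsilon_n+\cdot)$ on $V$ converge in total variation. The limit is absolutely continuous with respect to Wiener measure.*

Part (a) is a saddle point computation of the usual kind. Part (b) uses the resampling method of Corwin and Hammond [16].

*Proof.* The case $p=0$ follows from Proposition 4. Suppose $0<T<\infty$.

(a) As for $g_p$, we have $\Pi_{p_n}\to\Pi_p$ locally uniformly. Let $\chi(u)=\log(1+u)-u+u^2/2$. Then
$$\frac d{d\varrho}\operatorname{Re}\chi(\varrho e^{i\vartheta})=\varrho^2\,\frac{\cos3\vartheta+\varrho\cos2\vartheta}{|1+\varrho e^{i\vartheta}|^2}.$$
So $\operatorname{Re}\chi\le-c\min(\varrho^2,\varrho^3)$ on the $z$-rays, and $\operatorname{Re}\chi\ge c\min(\varrho^2,\varrho^3)$ on the $w$-rays. To bound the integrand of (4) we may therefore discard any factors of $\Pi_{p_n}$.

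If $T_0=0$, keep finitely many of the largest entries, chosen so that $\sum\alpha_i^2>-\min(y,y')$. They give Gaussian decay, uniformly in large $n$.

If $T_0>0$, the entries of $p_n$ below any fixed $\epsilon$ eventually have cubes summing to at least $T_0/2$. They give a factor $\exp[-cT_0\min(|z|^3,|z|^2/\epsilon)]$, and the same in $w$. For small $\epsilon$ this dominates the Gaussian terms.

The singularity at $z=w=0$ is integrable. Hence the kernels converge locally uniformly in $\xi,\xi'$, for $y,y'>-D_p$. The point processes at finitely many values of $y$ thus converge vaguely. Their top points are tight by Proposition 4, so they converge to the top points of the limit.

(b) Let $h\ge0$ be piecewise linear, with compact support in $(-D_p,\infty)$. The variables $\int h'd\mathcal A_{p_n}(\epsilon_n+\cdot)$ have Gaussian tails, uniformly in large $n$. By (8), adding $\epsilon h$ to the top curve changes the law of the ensemble by at most $C_h\epsilon$ in total variation. We use this twice.

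First take $h=1$ on $V$. The gap between the top two curves is then at least $\epsilon$ throughout $V$, except with probability $C_h\epsilon$.

Second, take tents at the points of a grid of mesh $\delta$ in $V$. The law of the vector of grid values is then continuous in total variation under translations, uniformly in large $n$. By mollification, its weak convergence is convergence in total variation, and its limit has a density.

Now replace the top curve between grid points by free Brownian bridges. By the Gibbs property, the cost in total variation is at most the probability that these bridges meet the second curve. This is at most
$$C_h\epsilon+\mathbb P(\text{the top curve oscillates by more than }\epsilon/2\text{ in some cell})+\frac{|V|}\delta e^{-\epsilon^2/2\delta}.$$
It is small, uniformly in large $n$, if we choose first $\epsilon$ and then $\delta$. This proves (b).

Finally let $p=\infty$. Rescale $p_n$ to $T=1$ and apply (b) on $[-1/2,1/2]$ along a subsequence. An absolutely continuous law, restricted to the increments on $[-\delta,\delta]$, approaches Wiener measure in total variation as $\delta\to0$. This follows from backward martingale convergence and Blumenthal's zero–one law. Undoing the scaling gives (a) and (b). ∎

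In the rest of this section we pass to a subsequence and use the Skorokhod representation, so that the $R_n$ of both sides converge almost surely in $\mathcal C$. If the maximizers stay bounded, every limit point maximizes the limiting problem. To see this, take any competitor, multiply the arguments of its profiles by $\kappa$, apply (13), and let $\kappa\uparrow1$.

### B. Localized phase: proof of Theorem 2(i)

Normalize $\varsigma_j=1$, so that $r\to\infty$. With $y=s$ and $y'=r^2-t$, the function (12) is, up to a constant,
$$\Big[\mathcal A_{p_-(1)}(y)-B(y)+\frac yr\Big]+\Big[\mathcal A_{p_+(1)}(y')+B(r^2-y')-B(r^2)+\frac{y'}r\Big].$$
By Proposition 5, the maximizer lies in the box $|y|,|y'|\le r^2/2$ with probability tending to one. In this box the constraint $s\le t$ holds automatically, and the two brackets are independent. By (10) their maximizers stay bounded, so they converge to $\omega_{p_-}$ and $\omega_{p_+}$. Since $r^2-\ell_j=y+y'$, the convergence follows.

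If $\alpha_1=0$, then $\omega_p=2T^{2/3}\omega$ in law. Here $\varphi_p(y)=-y^2/(4T)$, and the dyadic summation behind (7) gives $\mathbb P(|\omega|>M)\le Ce^{-cM^3}$.

If $\alpha_1>0$, then $\varphi_p(y)\ge-y/\alpha_1$ for $y\ge0$. Write $\mathcal A_p=\varphi_p+R$. For large $M$, with probability at least $1/2$,
$$\sup_{y\le M}[\mathcal A_p(y)+B(y)]\le M\qquad\text{and}\qquad R(2M)+B(M)\ge-M.$$
Independently, $B(2M)-B(M)>(2+2/\alpha_1)M$ with probability at least $e^{-C_pM}$. Together these events force $\omega_p>M$. So $\omega_p$ is neither a constant nor a multiple of $\omega$. ∎

### C. Critical region and boundary columns: proof of Theorem 2(ii)

Normalize $r=1$. At least one side has bounded $T$, so (10) penalizes $|s|$ or $|t|$ linearly. The marked column penalizes $t-s$ linearly, and the random terms are sublinear. The maximizers of (12) therefore stay bounded. Since $t-s$ is unique in the limiting problem, $\ell_j$ converges to $\ell(p_-,p_+)$.

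To see that the limit is not constant, take $s_0<t_0$ at which the limiting objective is finite. Let $h$ be Lipschitz and compactly supported, with a unique minimum at $s_0$ and a unique maximum at $t_0$. If $B$ is replaced by $B+Mh$, the maximizers tend to $(s_0,t_0)$ as $M\to\infty$. By Cameron–Martin, $t_0-s_0$ lies in the support of $\ell(p_-,p_+)$. There is an interval of such values because $(p_-,p_+)\neq(0,0)$. ∎

### D. Delocalized part of the line: proof of Theorem 2(iii)

Let $\Lambda$ be the top eigenvalue of a $2\times2$ Hermitian Brownian motion, and let $S>0$ have density $ve^{-v}$. Define
$$\ell_*=\inf\{u\ge0:\ u+B(u)+\Lambda(u)=S\}.\tag{14}$$
The Appendix shows that this variable has the law (5).

**Lemma 7.** *Suppose the increments of $(f,g)$ on a compact interval $V$ are absolutely continuous with respect to those of two independent Brownian motions. Let $s\le t$ in $V$ maximize*
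$$f(s)+B(t)-B(s)-(t-s)/r+g(t).$$
*Then $(t-s)/r^2\to\ell_*$ in total variation as $r\to0$.*

The proof combines Burke's theorem with the Brownian–Bessel environment of [6].

*Proof.* Take $f,g$ to be independent two-sided Brownian motions, weighted by a probability density $\Psi(f,g)$. By approximation in $L^1$, we may assume that $\Psi$ is a bounded, uniformly continuous function of finitely many increments.

Apply (F3) with $w=0$ and $f_1(u)=B(u)-u/r$. Since $q=X-f$ has mean $r$, we may replace $\Psi(f,g)$ by $\Psi(X,g)$ at a cost $o(1)$ in $L^1$. Write $\tilde f(u)=\tilde B(u)-u/r$. The increments of $X,g,\tilde B$ are those of independent Brownian motions for every $r$, so we hold them fixed.

Let $t$ maximize $X+g$ on $V$. It is almost surely an interior point. Let $s$ be the last zero of $q$ before $t$. By (6),
$$t-s=\inf\Big\{u\ge0:\ Z(t-u)=\sup_{v\ge t}Z(v)\Big\},\qquad Z(v)=\tilde B(v)-X(v)-\frac vr.\tag{15}$$
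Fix $\delta>0$. For small $r$, the drift of $Z$ confines both the supremum and the hitting point to $[t-\delta,t+\delta]$. In particular $s\in V$ eventually, and then $(s,t)$ solves the problem in the statement.

The Brownian motions $(X+g)/\sqrt2$ and $(X-g)/\sqrt2$ are independent. Given $t$, the first, seen from its maximum, consists of two independent meanders. A meander is absolutely continuous with respect to a three-dimensional Bessel process [17]. So, on the event that $t$ is at least $\delta_0$ away from the ends of $V$, the law of
$$\big(X(t)-X(t\pm u),\ \tilde B(t\pm u)-\tilde B(t)\big)_{0\le u\le\delta_0}$$
is absolutely continuous with respect to that of $(\Lambda_\pm,B_\pm)$. This remains true under the weight $\Psi$. Here the four processes are independent, the $B_\pm$ are Brownian, and each $\Lambda_\pm$ is the sum of a Bessel process and a Brownian motion, divided by $\sqrt2$. This is the law of $\Lambda$.

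The germ $\sigma$-field of $(\Lambda_\pm,B_\pm)$ is trivial, and $\delta_0$ is arbitrary. Hence the two laws on $[0,\delta]$ approach each other in total variation as $\delta\to0$. For $(\Lambda_\pm,B_\pm)$, the functional (15) also depends only on this window, with probability tending to one as $r\to0$. By scale invariance it has the law of
$$r^2\inf\{u\ge0:\ u+B_-(u)+\Lambda_-(u)=S\},\qquad S=\sup_{u\ge0}[\Lambda_+(u)+B_+(u)-u].$$
By (F1) and (F3), applied to two columns of drift $0$ with $w=1$, $S$ is a sum of two independent standard exponentials. This is (14). ∎

To prove (iii), normalize $\min(\sigma_{J_-},\sigma_{J_+})=1$, so that $r\to0$. Along a subsequence, $p_\pm(1)\to p_\pm\ne0$, and one of the limits has $T=1$. As in Section III C the maximizers of (12) stay bounded, and now $t-s\to0$. Their limit points are of the form $(y,y)$, where $y$ maximizes $\mathcal A_{p_-}(y)+\mathcal A_{p_+}(-y)$.

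Almost surely, no such $y$ is an endpoint of $[-D_{p_-},D_{p_+}]$. By symmetry it suffices to consider a finite left endpoint $-D$ with $\varphi_{p_-}(-D)>-\infty$. Write $\mathcal A_{p_-}=\varphi_{p_-}+R$. The function $\varphi_{p_-}$ is nondecreasing near $-D$, and $R$ is regular. By Fatou's lemma there are $u_i\downarrow0$, depending only on $R$, along which $[R(-D+u_i)-R(-D)]/\sqrt{u_i}$ is bounded. The other profile is independent and, by Lemma 6(b), absolutely continuous with respect to Brownian motion near this point. Its increments divided by $\sqrt{u_i}$ are therefore unbounded above, by Blumenthal's law. So $-D$ is not a maximizer.

Thus, with probability arbitrarily close to one, $s$ and $t$ eventually lie in a fixed compact interval $V\subset(-D_{p_-},D_{p_+})$. By Lemma 6(b), on $V$ we may replace both profiles by their limits at a cost $o(1)$ in total variation. Lemma 7 finishes the proof. ∎

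### E. End of the proofs of Theorems 1 and 2

By compactness, $p_\pm(r_j)$ converge along a subsequence. If the limit is $(\infty,\infty)$, we are in case (iii). If it is $(0,0)$, then $r_j/\varsigma_j\to\infty$, and a further subsequence falls under (i), with $T_-+T_+=1$. Otherwise we are in case (ii). We have seen that no limit is constant.

If the lower bound in (2) failed, there would be a sequence with $\mathbb E|\ell_j-\mathbb E\ell_j|=o(\varsigma_j^2)$. Since $\varsigma_j\le r_j$, the limit given by Theorem 2 along a subsequence would be constant, a contradiction. ∎

## IV. SINGLE LINE, SMOOTH DENSITY OF COLUMNAR DEFECTS

Let the $a_j$ be independent, with a density $\rho$ that vanishes above $a_e$ and satisfies $\rho(a)\sim A(a_e-a)^{2k+1/2}$ as $a\uparrow a_e$. Put $\beta=2k+3/2>0$ and
$$\theta_c=\int\frac{\rho(a)\,da}{(a_e-a)^2},$$
which is finite exactly when $k>1/4$. For $\theta<\theta_c$, let $z_\theta>a_e$ solve $\int\rho(a)(z_\theta-a)^{-2}da=\theta$. For $\theta\ge\theta_c$, let $z_\theta=a_e$.

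Let $j_*$ be the strongest column. For $i\ne j_*$ put $\hat r_i=1/(a_{j_*}-a_i)$, and set
$$x_c=\sum_{i\ne j_*}\hat r_i^2,\qquad \hat\sigma^3=\sum_{i\ne j_*}\hat r_i^3.$$
Define random parameters $\hat p_\pm$ as follows.

- For $k\ge3/4$, let $\hat p_-=(U,0)$ and $\hat p_+=(1-U,0)$, with $U$ uniform on $[0,1]$.
- For $1/4<k<3/4$, let $\gamma_1<\gamma_2<\dots$ be a Poisson process of intensity $\beta b^{\beta-1}db$ on $(0,\infty)$, with independent uniform marks $U_i$. Put $\Sigma^3=\sum_{i\ge2}(\gamma_i-\gamma_1)^{-3}$. Then $\hat p_\pm$ has $T_0=0$ and entries $1/[\Sigma(\gamma_i-\gamma_1)]$, over those $i$ with $\pm(U_i-U_1)>0$.

The notation $\Rightarrow$ means that the conditional law given the strengths converges in distribution to the conditional law of the limit given its parameters.

**Theorem 3.** *(a) Let $x/N\to\theta\in(0,\infty)$. Then, weakly in probability,*
$$\frac1x\sum_j\ell_j\,\delta_{a_j}\to\frac{\rho(a)\,da}{\theta\,(z_\theta-a)^2}+\Big(1-\frac{\theta_c}\theta\Big)_+\delta_{a_e}.$$
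*For deterministic $j$ with $\min(j,N-j)\to\infty$, we have $(z_\theta-a_j)^2\ell_j\Rightarrow\ell_*$.*

*(b) Let $k>1/4$. Then $x_c/N\to\theta_c$ in probability, and $\hat\sigma^2$ has, in probability, the order given in Table I. If $x/N\to\theta\in(\theta_c,\infty)$, then*
$$\frac{x-x_c-\ell_{j_*}}{\hat\sigma^2}\Rightarrow\omega_{\hat p_-}+\omega_{\hat p_+}.$$

*(c) Let $k>1/4$ and $x=x_c+\tau\hat\sigma^2$, with $\tau\in\mathbb R$ fixed. Let $\zeta>0$ be the unique root of*
$$\zeta^{-2}-g'_{\hat p_-}(\zeta)-g'_{\hat p_+}(\zeta)=\tau.$$
*Then $\ell_{j_*}/\hat\sigma^2\Rightarrow\zeta^{-2}\ell(p_-,p_+)$, where $p_\pm$ is obtained from $\hat p_\pm$ by $\alpha_i\mapsto\zeta\alpha_i/(1+\zeta\alpha_i)$ and $T_0\mapsto\zeta^3T_0$.*

| Edge exponent | Scale $\hat\sigma^2$ | Limit law in the localized phase |
|---|---|---|
| $k\le1/4$ | – | no localized phase |
| $1/4<k<3/4$ | $N^{4/(4k+3)}$ | depends on the Poisson process; exponential tail |
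| $k=3/4$ | $(N\log N)^{2/3}$ | $2U^{2/3}\omega+2(1-U)^{2/3}\omega'$ |
| $k>3/4$ | $N^{2/3}$ | $2U^{2/3}\omega+2(1-U)^{2/3}\omega'$ |

*Table I. Fluctuations of the length on the best column. The variables $\omega,\omega'$ are independent with density $f_{\rm KPZ}$, and $U$ is the limit of $j_*/N$.*

*Proof.* (a) The law of large numbers for $\sum(w-a_j)^{-2}$ at fixed $w>a_e$, together with $\max a_j\to a_e$, gives $z^*\to z_\theta$. Take $J=\{j:a_j\le a\}$ with $a<a_e$. Then $D_J/N$ converges to $\int_{-\infty}^a\rho(a')(z_\theta-a')^{-2}da'$. Also $\sigma_J^3=O(N)$ and $\sigma^2\le x$, so (3) gives $\ell_J-D_J=O(N^{3/4})$ in probability. The total mass is one, which identifies the atom.

For the marked column, $r_j$ is bounded in probability, $r_j(z_\theta-a_j)\to1$, and $\sigma_{J_\pm}\to\infty$. Theorem 2(iii) applies.

(b) Put $b_i=a_e-a_i$ and $\epsilon=(AN/\beta)^{-1/\beta}$. The points $(i/N,b_i/\epsilon)$ converge to the Poisson process $(U_i,\gamma_i)$. Fix a large $K$. The number of $i$ with $b_i\le K\epsilon$, and the corresponding values $\epsilon\hat r_i$, are bounded in probability. When $b_{j_*}<K\epsilon$, all other columns satisfy
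$$1\le\hat r_ib_i\le\big(1-b_{j_*}/K\epsilon\big)^{-1}.$$
Letting $K\to\infty$ reduces the sums of $\hat r_i^2$ and $\hat r_i^3$ to sums of independent variables. Since $\epsilon^{-2}=o(N)$, we get $x_c/N\to\theta_c$. For the cubes there are three cases.

- If $\beta>3$, then $\sum_{i\le uN,\,i\ne j_*}\hat r_i^3\sim uN\int\rho(a)(a_e-a)^{-3}da$ in probability.
- If $\beta=3$, then $\mathbb P(b_1^{-3}>v)\sim A/(3v)$. The weak law with truncation shows that the same sum is $\sim\frac13uAN\log N$.
- If $2<\beta<3$, the mean over the strengths of $\sum_i(\epsilon/b_i)^3\mathbf 1_{b_i>K\epsilon}$ is at most $CK^{\beta-3}+o(1)$. So $\epsilon\hat\sigma\to\Sigma$, jointly with the point process.

In the first two cases $\max\hat r_i=o(\hat\sigma)$. In all three, the parameters with entries $\hat r_i/\hat\sigma$ on the two sides of $j_*$ converge in law to $\hat p_\pm$. By the Skorokhod representation we may treat this convergence as almost sure.

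With $r=r_{j_*}$ we have $r_i=\hat r_i/(1+\hat r_i/r)$. The equation defining $z^*$ becomes
$$r^2-\sum_{i\ne j_*}\hat r_i^2\big[1-(1+\hat r_i/r)^{-2}\big]=x-x_c.\tag{16}$$
The sum lies between $0$ and $2\hat\sigma^3/r$. For $\theta>\theta_c$ it follows that $r/\hat\sigma\to\infty$, that $r_i/\hat r_i\to1$ uniformly, and that $r^2=x-x_c+o(\hat\sigma^2)$. Theorem 2(i) applies.

(c) Divide (16) by $\hat\sigma^2$. This gives the stated equation for $\hat\sigma/r$, with the finite-$N$ parameters in place of $\hat p_\pm$. The limiting left side decreases strictly from $+\infty$ to $-D_{\hat p_-}-D_{\hat p_+}=-\infty$. In the anomalous case the last equality holds because $\gamma_i\sim i^{1/\beta}$ and $\beta>2$. So $\hat\sigma/r\to\zeta$ and $p_\pm(r)\to p_\pm$. Theorem 2(ii) applies. ∎

**Remark.** The centered energy $(L-\phi(x))/\sigma$ has the law of $\mathcal A_p(0)$, where $p$ lists all the $r_j/\sigma$. Lemma 6(a) therefore also gives its limit at fixed strengths. It is Tracy–Widom for $\theta<\theta_c$. In the window (c) it is a rank-one BBP law for $k\ge3/4$, while for $1/4<k<3/4$ it has infinitely many parameters and scale $N^{2/(4k+3)}$. For $\theta>\theta_c$ only one entry of $p$ survives, and the limit is Gaussian. So the non-Gaussian law proposed in [1] for the localized phase does not extend to independent strengths, a case that the hypothesis made there excludes.

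## V. CONCLUSION

For one line at zero temperature, the numbers $r_j=1/(z^*-a_j)$ control the occupation lengths in every phase. Their squares give the means, up to constants, and their cubes give the scale of the fluctuations. The mean length on a column does not depend on its position in the array, but the law does. This is why an interior defect produces two $f_{\rm KPZ}$ variables, and why a generic column follows (5).

The limits in Theorem 2(i) and (ii) are given by variational problems over explicit determinantal processes, and we have not reduced them to closed forms in general. Joint laws of several columns, positive temperature and many lines are not treated here.

## APPENDIX: THE LAW OF $\ell_*$

Given $S=v$, the event $\{\ell_*>u\}$ says that a Brownian motion with drift $-1$, started at $v$, stays above $\Lambda$ up to time $u$. Start the two eigenvalues at $(\epsilon,0)$, apply the Karlin–McGregor and Girsanov formulas, and let $\epsilon\to0$. This gives
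$$\mathbb P(\ell_*>u\mid S=v)=\int_{y_0>y_1>y_2}e^{v-y_0-u/2}\,(y_1-y_2)\det\Big[\mathsf p_u(y_i-v),\ \frac{y_i}u\mathsf p_u(y_i),\ \mathsf p_u(y_i)\Big]_{i=0}^2dy.$$
Let $\Phi_0=\mathsf p_1$, $\Phi_{-1}=\Phi_0'$ and $\Phi_{n+1}(y)=\int_{-\infty}^y\Phi_n$. Integration against $ve^{-v}dv$ cancels the factor $e^v$ and turns the first column into $\sqrt u\,\Phi_2(y_i/\sqrt u)$. Rescale the $y_i$ by $\sqrt u$, and integrate over $y_1,y_2$ by Andréief's identity. We obtain
$$\mathbb P(\ell_*>u)=u\,e^{-u/2}\int_{\mathbb R}e^{-\sqrt u\,y}\Delta(y)\,dy,\qquad \Delta=\det\begin{pmatrix}\Phi_2&\Phi_0&\Phi_{-1}\\ \Phi_3&\Phi_1&\Phi_0\\ \Phi_4&\Phi_2&\Phi_1\end{pmatrix}.$$
The recursion $n\Phi_{n+1}=y\Phi_n+\Phi_{n-1}$ gives
$$\Delta=y\Phi_1^3+\big(\tfrac12-\tfrac32y^2-\tfrac13y^4\big)\Phi_0\Phi_1^2-\big(\tfrac{13}6y+\tfrac23y^3\big)\Phi_0^2\Phi_1-\tfrac13(2+y^2)\Phi_0^3.$$

Put $b=\sqrt u$ and consider the transform $F\mapsto e^{-b^2/2}\int e^{-by}F(y)\,dy$. It sends $\Phi_0\Phi_1^2$, $\Phi_0^2\Phi_1$, $\Phi_0^3$ and $\Phi_1^3$ to $I_0$, $I_1$, $I_2$ and $3I_0/b$. Multiplication by $y$ becomes $-b-\partial_b$, and
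$$\partial_bI_0=-2I_1,\qquad \partial_bI_1=-\tfrac12(bI_1+I_2),\qquad \partial_bI_2=-\tfrac23bI_2.$$
Collecting terms gives (5).

For the moments, let $M_n=\int_0^\infty b^nI_1\,db$. The same derivatives give $M_0=1/6$ and, for $n\ge1$,
$$M_{n+1}=2nM_{n-1}-\int_0^\infty b^nI_2\,db,\qquad \int_0^\infty b^nI_0\,db=\frac{2M_{n+1}}{n+1}.$$
Integrating (5) against $2b\,db$ and $4b^3\,db$ yields $\mathbb E\ell_*=1$ and $\mathbb E\ell_*^2=\frac{243\sqrt3}{20\pi}-4$.
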